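# How much must be overcharged to keep travellers in their rides? Trading budget balance against the price of stability

Claude

*Autonomous unpublished manuscript*

## Abstract

When travellers may move to any shared ride whose members accept them, charging each one her externality makes the optimal matching stable. These charges need not cover the costs. We ask how much budget imbalance stability really requires. We work in the Co-Travellers Game of Fielbaum, Kucharski, Cats and Alonso-Mora: costs are monotone, subsets of feasible groups are feasible, and protocols are oblivious, meaning that a group's shares depend only on that group and its subgroups.

Suppose that every group must pay between its cost and $\beta$ times its cost. With vehicle capacity $k\ge2$, a price of stability of 1 is attainable if and only if $\beta\ge k-1$. With unbounded capacity, the best price of stability is $1+\Theta(1/\beta^2)$. Under exact budget balance it lies between $7/6$ and $\ln4\approx1.39$ for every capacity $k\ge3$, and it is at most 2 if shares must be non-negative. The best earlier budget-balanced guarantee that we know of grows as $\log k$.

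Under exact budget balance, a constant guarantee requires treating identical travellers differently. For anonymous protocols with $\beta=1+\varepsilon\le2$, the best price of stability is $(1+o(1))\ln N$ as $N=\min\{k,1/\varepsilon\}$ grows.

## 1 Introduction

### 1.1 Stable rides and the operator's budget

A ridepooling operator wants a cheap matching, travellers who stay in their assigned rides, and payments that match the cost of each ride. Fielbaum et al. (2021) introduced three notions of stability for this setting. For each, they gave an oblivious cost-sharing protocol that makes every optimal matching stable.

For two of the notions, their protocols are budget-balanced. The exception is the *ridepooling semi-individual equilibrium* (RSIE), in which a traveller may switch rides provided that nobody in the receiving ride is made worse off. Their externality-based protocol for this notion covers about 82% of the costs in their Amsterdam simulations. To remove the deficit, they add to every share a constant at least as large as the cost of the most expensive feasible group. That variant is no longer oblivious.

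This paper asks whether the imbalance is unavoidable, and what is lost by limiting it. The answers rest on the receiving group's right to refuse. A protocol can prevent a harmful move by making it unattractive to the mover, or by making one member of the receiving group object.

### 1.2 An illustrative example

Consider four travellers who each cost 6 when riding alone. The group $\{1,2,3\}$ costs 12, and so does each pair inside it. The only other feasible group is $\{1,4\}$, which costs 7. The optimal matching is $\{1,2,3\},\{4\}$, with cost 18.

| Protocol | Each share in $\{1,2,3\}$ | Each share in $\{1,4\}$ | Is the optimum stable? |
|---|---|---|---|
| Externality-based | 0 | 1 | Yes |
| Proportional to solo costs | 4 | 3.5 | No |
| Savings-based (Section 4.1, $k=3$) | 4 | 13/3 | Yes |

*Table 1: Three ways to split the costs in the example.*

The first protocol collects nothing from the triple. The second is budget-balanced, but traveller 1 leaves to join traveller 4, and the total cost rises to 19. The third keeps her in place by overcharging the pair.

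### 1.3 Structure of the paper

Section 2 discusses earlier work and states our contribution. Section 3 defines the game. Section 4 presents the protocols, Section 5 proves the lower bounds, and Section 6 concludes. Two longer proofs are in the Appendix.

## 2 Related works

### 2.1 Sharing costs when groups form

The RSIE is the *individual stability* of hedonic games (Drèze and Greenberg, 1980; Bogomolnaia and Jackson, 2002). Chau and Elbassioni (2015) and Chau et al. (2020) study strong equilibria with monotone costs and groups of at most $k$ members. Under the split proportional to solo costs, these equilibria cost $O(\log k)$ times the optimum.

That split gives all travellers a common ranking of the groups (Farrell and Scotchmer, 1988), so some strong equilibrium is also individually stable (Suksompong, 2018, Theorem 3). Together these results give a price of stability of $O(\log k)$ for RSIE. This is the best earlier budget-balanced guarantee that we know of.

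Hasan (2026) bounds the welfare of stable partitions in terms of the surplus retained by a coordinator, for symmetric pairwise allocations. A conflict between efficiency, stability and balanced allocations is also classical in network formation (Jackson and Wolinsky, 1996).

### 2.2 Designing cost-sharing protocols

In network cost-sharing games, the users of a resource cannot refuse a newcomer. There, no budget-balanced local protocol guarantees a price of stability below the harmonic number of the number of players (Anshelevich et al., 2008; Chen et al., 2010). For general monotone costs and $n$ players, the best value is $\Theta(n\log n)$ (Klimm and Schmand, 2014). Their lower bound uses the characterisation of protocols that guarantee pure Nash equilibria by Gopalakrishnan et al. (2014). Overcharging is studied by Christodoulou et al. (2020) for network games, and by Dobzinski and Ovadia (2017) for truthful mechanisms.

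We use three standard tools: minimising a potential (Monderer and Shapley, 1996), the recursive potential of the Shapley value (Hart and Mas-Colell, 1989), and the greedy construction for common rankings.

### 2.3 Contribution

Our results concern oblivious protocols and the RSIE, in the model of Section 3.

1. For capacity $k\ge2$, the least overcharging factor that permits a price of stability of 1 is exactly $k-1$ (Theorems 4.1 and 5.2).
2. Exact budget balance permits a price of stability independent of the capacity: at most $\ln4$ if shares may be negative, and at most 2 otherwise. From capacity 3 onwards, less than $7/6$ is impossible (Theorems 4.2, 4.3 and 5.3).
3. With overcharging factor $\beta$ and unbounded capacity, the best price of stability is $1+\Theta(1/\beta^2)$ (Theorems 4.5 and 5.2).
4. For anonymous protocols with factor $1+\varepsilon\le2$, the best value is asymptotically $\ln\min\{k,1/\varepsilon\}$ (Theorems 4.6 and 5.4).

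## 3 The game and the equilibria

### 3.1 Preliminaries

An *instance* consists of a finite set of travellers, labelled by natural numbers, a family $\mathcal G$ of feasible groups, and a cost $c(G)$ for each group. The family contains all singletons and is closed under subsets. Costs are monotone: $c(\emptyset)=0$, and $c(H)\le c(G)$ whenever $H\subseteq G$. The *solo costs* $w_i=c(\{i\})$ are positive. The instance has *capacity* $k$ if no feasible group has more than $k$ members.

A *matching* is a partition of the travellers into feasible groups. Its cost is the sum of their costs, and the minimum is denoted by OPT. We write $G+i$ and $G-i$ for adding and removing a traveller, and

$$w(G)=\sum_{i\in G}w_i,\qquad \rho(G)=\frac{c(G)}{w(G)}.$$

Monotonicity gives $w_i\le c(G)$ for all $i\in G$.

**Definition 1.** A *protocol* assigns a share $c_i(G)$ to each $i\in G$. It is:

- *oblivious* if $c_i(G)$ depends only on $i$, $G$ and $(c(H))_{H\subseteq G}$;
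- *$\beta$-balanced* if $c(G)\le\sum_{i\in G}c_i(G)\le\beta c(G)$ for every $G$, and *budget-balanced* if this holds with $\beta=1$;
- *non-negative* if no share is negative;
- *anonymous* if relabelling the travellers does not change what each pays.

All protocols in this paper are oblivious. Dividing every share by $\beta$ changes no preference. Hence our results also describe protocols that never overcharge and recover at least a fraction $1/\beta$ of each cost.

### 3.2 Ridepooling semi-individual equilibrium (RSIE)

**Definition 2.** A group $H$ *admits* a traveller $i\notin H$ if $H+i\in\mathcal G$ and $c_j(H+i)\le c_j(H)$ for all $j\in H$. In particular, $\emptyset$ admits everyone. A matching $M$ is an *RSIE* if there are no $i\in G\in M$ and $H\in M\cup\{\emptyset\}$ such that $H$ admits $i$ and $c_i(H+i)<c_i(G)$.

The *price of stability* (PoS) of a protocol is the supremum, over instances, of the cost of the cheapest RSIE divided by OPT. It is infinite if some instance has no RSIE. The capacity is unbounded unless we specify it.

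## 4 Cost-sharing protocols with a limited imbalance

Three of our protocols rely on one principle. We post prices derived from a potential, and discount a traveller only when the rest of her group would refuse her. Call an instance *tame* if $c(G)\le w(G)$ for all $G$.

**Posted-price lemma.** *Fix $\kappa\ge0$, $\gamma>0$ and $\alpha\ge1$, and consider a $\beta$-balanced protocol on tame instances. Suppose that each tame instance has a function $\varphi$ on $\mathcal G$, with $c\le\varphi\le\alpha c$ and $\varphi(\{i\})=w_i$, whose posted prices*

$$b_i(G)=\kappa w_i+\gamma\big(\varphi(G)-\varphi(G-i)\big)\tag{1}$$

*satisfy $c_i(G)\le b_i(G)$, with equality whenever $G-i$ admits $i$.*

*Then the protocol extends to a $\beta$-balanced protocol on all instances with PoS at most $\alpha$. The extension preserves anonymity and non-negativity. If $\alpha=1$, every optimal matching is an RSIE. The same holds within any fixed capacity.*

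*Proof.* In a tame instance, let $M$ minimise the sum of $\varphi$ over its groups. Its cost is at most $\alpha\,\mathrm{OPT}$. Suppose that $i\in G\in M$ and that $H\in M\cup\{\emptyset\}$ admits $i$. Minimality gives $\varphi(G)-\varphi(G-i)\le\varphi(H+i)-\varphi(H)$, so

$$c_i(G)\le b_i(G)\le b_i(H+i)=c_i(H+i).$$

Thus $M$ is an RSIE.

In a general instance, $\hat c=\min\{c,w\}$ is monotone and tame. Call $G$ *wasteful* if $c(G)>w(G)$. In a wasteful group, charge $(\kappa+\gamma)\rho(G)w_i$. In any other group, charge the shares prescribed for $\hat c$. A traveller alone pays $(\kappa+\gamma)w_i$, so $1\le\kappa+\gamma\le\beta$ and the extension is $\beta$-balanced.

Take the function $\varphi$ for $\hat c$. A wasteful group has $\varphi(G)\ge w(G)$, so splitting it into singletons does not increase the potential. Hence some minimiser $M$ has no wasteful group, and its true cost is at most $\alpha\,\mathrm{OPT}$. Since $M$ is an RSIE for $\hat c$, nobody pays more than she would alone. So nobody gains by forming a wasteful group, and all other comparisons are as for $\hat c$.

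If $\alpha=1$, every optimal matching is such a minimiser. ∎

### 4.1 Savings-based protocol

The first protocol returns to each traveller a fraction $1/k$ of the saving that her presence creates.

**Definition 3.** On tame instances of capacity $k\ge2$, the **savings-based protocol** charges

$$c_i(G)=\frac{k-1}{k}\,w_i+\frac1k\big(c(G)-c(G-i)\big).$$

**Theorem 4.1.** *For capacity $k\ge2$, there is an anonymous, non-negative, $(k-1)$-balanced protocol under which every optimal matching is an RSIE.*

*Proof.* Apply the posted-price lemma with $\varphi=c$. Only the budget needs checking. Put $n=|G|$, $C=c(G)$, $W=w(G)$ and $T=\sum_{i\in G}c(G-i)$. Then

$$k\sum_ic_i(G)=(k-1)W+nC-T.$$

Tameness gives $T\le(n-1)W$, so the right-hand side is at least $(k-n)W+nC\ge kC$.

If $n\ge2$, order $G$ cyclically. Each $G-i$ contains the successor of $i$, so $T\ge W$. Since $W\le nC$, the right-hand side is at most $(k-2)W+nC\le k(k-1)C$. A singleton pays exactly its cost. ∎

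### 4.2 Potential-based protocol

We now require exact budget balance. This gives a simple way to obtain a refusal. If the members of $G-i$ together pay more than $c(G-i)$ inside $G$, then one of them objects to $i$.

**Definition 4.** On tame instances, the **potential-based protocol** uses (1) with $\kappa=\gamma=1/2$. Set $\varphi(\emptyset)=0$ and proceed by increasing group size. For a group with $n=|G|$, $C=c(G)$ and $W=w(G)$, put

$$\psi=\frac1n\Big(2C-W+\sum_{i\in G}\varphi(G-i)\Big),\qquad \mu=\min\{C,\,W-C\}.$$

- **(a)** If $\psi\ge C$, set $\varphi(G)=\psi$. Everyone pays her posted price.
- **(b)** If $\psi<C$, set $\varphi(G)=C+\mu/3$. Take the lowest-labelled $i\in G$ such that
$$\sum_{j\in G-i}b_j(G)>c(G-i).\tag{2}$$
The others pay their posted prices, and $i$ pays $C$ minus their total.

As long as only case (a) occurs, $\varphi$ is the Hart–Mas-Colell potential of $2c-w$, and the shares are the Shapley values of $c$. Case (b) can produce a negative share. For instance, if every non-empty subset of a triple costs 6, the triple's shares are $-2,4,4$.

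**Theorem 4.2.** *There is a budget-balanced protocol, with possibly negative shares, whose PoS is at most $\ln4$.*

*Proof.* We verify the hypotheses of the posted-price lemma. By construction $\varphi\ge c$. For $n\le2$ we have $\psi=C$, so $\varphi(\{i\})=w_i$ and case (b) requires $n\ge3$. Summing (1) gives

$$B:=\sum_{i\in G}b_i(G)=C+\frac n2\big(\varphi(G)-\psi\big).$$

Hence case (a) is budget-balanced.

In case (b), $B>C+n\mu/6\ge C+\mu/2$, so $(n-1)B>(n-1)C+\mu$. Let $T=\sum_ic(G-i)$. Monotonicity gives $T\le(n-1)C+C$. We also have

$$T\le\sum_i\varphi(G-i)=n\psi-2C+W<(n-1)C+(W-C).$$

Thus $T\le(n-1)C+\mu<(n-1)B$. The left-hand sides of (2) sum to $(n-1)B$ over all $i$, so (2) holds for some $i$. This traveller pays less than her posted price because $B>C$. By (2) and the budget balance of $G-i$, that group does not admit her.

It remains to bound $\varphi$. Define

$$v(z)=\begin{cases}1&0\le z\le1,\\ 2/z-1&1\le z\le2,\\ 0&z\ge2,\end{cases}\qquad V(W,C)=\int_0^Wv(t/C)\,dt.$$

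The function $v$ is non-increasing, so $V$ is non-decreasing in $C$. Moreover $V(W,C)\le C\int_0^2v=C\ln4$. We prove $\varphi(G)\le V(W,C)$ by induction on $n$. Equality holds for singletons.

In case (a) with $n\ge2$, the induction hypothesis gives

$$\varphi(G-i)\le V(W-w_i,C)\le V(W,C)-w_i\,v(W/C).$$

Summing over $i$,

$$\psi\le V(W,C)+\frac{2C-W-W\,v(W/C)}{n}\le V(W,C),$$

because $W\ge C$ and $v(z)\ge2/z-1$ for $z\ge1$.

In case (b), note that $v$ is non-increasing and $\int_1^2v=\ln4-1>1/3$. Hence $\int_1^{1+u}v\ge u/3$ for $u\in[0,1]$. Taking $u=\mu/C$ gives $V(W,C)\ge C+\mu/3=\varphi(G)$. ∎

### 4.3 Priority-based protocol

A constant guarantee does not need negative shares. Order the travellers by solo cost, breaking ties by label, and call earlier travellers *lighter*. Call a group *useful* if $|G|\ge2$ and $\rho(G)<1$. For a useful group whose lightest member is $a$ and whose second lightest is $a'$, define

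$$f(G)=\min\Big\{1,\frac{c(G)}{w_a+w_{a'}}\Big\},\qquad
\theta(G)=\begin{cases}(c(G)-w_{a'})/w_a&|G|=2,\\ \rho(G)&|G|\ge3,\end{cases}$$

$$\delta(G)=\frac{1}{|G|-1}\min\{f(H)-\theta(H): H\subseteq G\text{ useful}\}.$$

**Definition 5.** The **priority-based protocol** charges as follows.

- In a useful pair, $a'$ pays her solo cost and $a$ pays the rest.
- In a larger useful group, $a$ and $a'$ each pay $f(G)-\delta(G)$ times their solo cost. The others split the rest in proportion to their solo costs.
- In any other group, each $i$ pays $\rho(G)w_i$.

**Theorem 4.3.** *The priority-based protocol is budget-balanced and non-negative, and its PoS is at most 2.*

*Proof.* See the Appendix. ∎

### 4.4 Discount-based protocol

We next interpolate between exact balance and exact optimality. We raise the potential slightly at a group where this creates a refusal, and then pass refusals on to all larger groups.

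Fix an integer $m\ge3$ and let $\lambda=4/m^2$. A group $S$ is a *seed* if some distinct $i,j\in S$ satisfy

$$(1+\lambda)c(S)-c(S-j)>c(S-i)-c(S-i-j).\tag{3}$$

A group is *marked* if it contains a seed.

**Lemma 4.4.** *Every group with at least $m$ members is marked.*

*Proof.* Suppose that some group of $m$ members contains no seed. Let $g(s)$ be the average cost of its subsets of size $s$, and let $d_s=g(s)-g(s-1)\ge0$. Averaging the negation of (3) over all $(S,i,j)$ with $|S|=s$ gives

$$d_{s-1}-d_s\ge\lambda g(s)\qquad(2\le s\le m).$$

So $g$ is concave with $g(0)=0$, whence $g(s)\ge s\,g(m)/m$. Therefore

$$g(m)=md_m+\sum_{s=2}^m(s-1)(d_{s-1}-d_s)\ge\frac{\lambda g(m)}m\sum_{s=2}^ms(s-1)=\frac{4(m^2-1)}{3m^2}\,g(m).$$

This is impossible, since $m\ge3$ and $g(m)>0$. ∎

Let $\varphi=(1+\lambda)c$ on marked groups and $\varphi=c$ on the others. Use (1) with $\kappa=3/2$ and $\gamma=1/4$. The set $D(G)$ of *discounted* members is defined as follows.

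- If $G$ is unmarked, $D(G)=\emptyset$.
- If some $G-i$ is marked, $D(G)$ consists of all such $i$.
- Otherwise $G$ is a minimal seed. Then $D(G)=\{i\}$, where $(i,j)$ is the lexicographically first pair satisfying (3).

**Definition 6.** On tame instances, the **discount-based protocol** charges $b_i(G)$ to each $i\notin D(G)$. A traveller $i\in D(G)$ pays $\big(\frac32-\frac1{2|G|}\big)w_i$ if she has one of the $m+1$ lowest labels in $G$, and $\rho(G)w_i$ otherwise.

**Theorem 4.5.** *For each integer $m\ge3$, there is a non-negative $(2m+3)$-balanced protocol with PoS at most $1+4/m^2$. Consequently, for every $\beta\ge1$ there is a non-negative $\beta$-balanced protocol with PoS at most $1+81/\beta^2$.*

*Proof.* Since $\varphi$ is monotone and at most $2c$, we have $\frac32w_i\le b_i(G)\le2c(G)$. Every share therefore lies between $\rho(G)w_i$ and $b_i(G)$. In particular, the shares cover $c(G)$.

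By Lemma 4.4, $D(G)=G$ whenever $|G|\ge m+1$. So the members outside the $m+1$ lowest labels are discounted, and together pay at most $c(G)$. The total is thus at most $(2m+3)c(G)$.

We claim that a marked group $H$ admits nobody. Let $H+i$ be feasible, and let $j$ be the lowest-labelled member of the non-empty set $D(H)$. She has one of the $m+1$ lowest labels in both $H$ and $H+i$. This is trivial if $|H|\le m$, and otherwise she is the lowest-labelled member of $H$. In $H$ she pays $\big(\frac32-\frac1{2|H|}\big)w_j$. In $H+i$ she pays either $\big(\frac32-\frac1{2|H|+2}\big)w_j$ or her posted price. Both are larger, which proves the claim.

Now let $i\in D(G)$. If $G-i$ is marked, it does not admit $i$. Otherwise $G$ is a minimal seed with chosen pair $(i,j)$. Then $j$ pays her posted price in both $G$ and $G-i$, and (3) says that $b_j(G)>b_j(G-i)$. Again $i$ is not admitted. The posted-price lemma gives the first statement.

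For $\beta\ge9$, take $m=\lfloor(\beta-3)/2\rfloor$. Then $\beta<2m+5\le4m$, so the PoS is at most $1+64/\beta^2$. For $\beta<9$, use Theorem 4.3. ∎

### 4.5 Parity-based protocol

The last three protocols use labels, such as the order of booking, to distinguish identical travellers. An anonymous protocol can create refusals through a small surcharge instead.

**Definition 7.** For $\varepsilon\in[0,1]$, the **parity-based protocol** charges $c_i(G)=r(G)w_i$. Here $r(G)=\rho(G)$ if $|G|$ is even, and $r(G)=(1+\varepsilon)\rho(G)$ if $|G|$ is odd.

**Theorem 4.6.** *Let $\varepsilon\in[0,1]$ and $N=\min\{k,1/\varepsilon\}$, with $1/0=\infty$. The parity-based protocol is anonymous, non-negative and $(1+\varepsilon)$-balanced. For capacity $k$, its PoS is at most $(1+\varepsilon)(4+\ln N)\le\ln N+9$.*

*Proof.* See the Appendix. ∎

## 5 Limits of oblivious protocols

All the bounds in this section hold even if shares may be negative.

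### 5.1 The imbalance needed to approach the optimum

When the PoS is very close to 1, a protocol cannot create refusals in groups with strictly concave costs. This forces it to charge a cheap group at least as much as an expensive one.

**Lemma 5.1.** *Let $k\ge2$ and $0\le\lambda<1/(8k^2)$. If a $\beta$-balanced protocol has PoS at most $1+\lambda$ for capacity $k$, then*

$$\beta\,(1+4\lambda k^2)\ge k-1.$$

*Proof.* Fix $\delta$ with $\lambda<\delta\le1/(8k^2)$. Let $g(0)=0$, $g(1)=1$ and

$$d_s:=g(s)-g(s-1)=\delta\big(k+3+6(k-s)\big)\qquad(2\le s\le k).$$

Then $g(k)=1+\delta(k-1)(4k-3)\le1+4\delta k^2\le3/2$.

A *block* is a set $X$ of between 2 and $k$ travellers in which every subset $S$ is feasible, with a cost $f(|S|)$. Its *marginal* is $e(X)=f(|X|)-f(|X|-1)$. We use three kinds of blocks, all with solo costs 1:

- *concave blocks*, with $f=g$;
- *pairs* of cost $1+e$, with $0\le e\le1/2$;
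- *flat blocks*, with $|X|=k$ and $f(s)=\min\{s,k-1\}$, whose marginal is 0.

In the first two kinds, splitting any subset into several groups adds at least $1/2$ to its cost. In a flat block, splitting $X$ adds 1 and splitting a proper subset adds nothing.

In an instance consisting of one pair, riding separately costs at least $4/3$ times the optimum. So the pair must be an RSIE. By obliviousness, each of its members admits the other in every instance containing that pair.

**Comparing two blocks.** Let $X$ and $Y$ be blocks with $X\cap Y=\{j\}$, where $Y$ is concave or a pair. We claim that

$$Y-j\text{ admits }j\quad\text{and}\quad e(Y)-e(X)>\lambda\big(c(X)+c(Y-j)\big)\quad\Longrightarrow\quad c_j(X)\le c_j(Y).\tag{4}$$

Consider the instance whose feasible groups are the subsets of $X$ and the subsets of $Y$. Let $M=\{X,Y-j\}$, and take any other matching.

If the group of $j$ lies inside $X$, that matching splits $X$ or $Y-j$. This adds at least $1/2\ge e(Y)-e(X)$ to the cost of $M$. Otherwise the matching partitions $X-j$ and $Y$ separately. It then costs at least $c(X-j)+c(Y)$, which exceeds the cost of $M$ by $e(Y)-e(X)$.

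So $M$ is the only matching within a factor $1+\lambda$ of the optimum. It must be an RSIE, which proves (4). Note that $c(X)+c(Y-j)\le3$ when neither block is flat.

**Concave blocks refuse nobody.** We show by induction on $s$ that $S-i$ admits $i$, for every concave block $S$ of size $s$ and every $i\in S$. For $s=2$ the block is a pair.

Let $s\ge3$ and $j\in S-i$. Take a new traveller $u$ and the pair $Q=\{j,u\}$ with marginal $d_s+3\delta=d_{s-1}-3\delta$. Apply (4) to $(X,Y)=(S,Q)$. Then apply it to $(Q,S-i)$, where $S-i-j$ admits $j$ by induction. This gives

$$c_j(S)\le c_j(Q)\le c_j(S-i),$$

as required.

**Conclusion.** Let $A$ be a concave block and $F$ a flat block on the same $k$ labels, in separate instances. For each of these labels $j$, take a new traveller $u$ and the pair $Q=\{j,u\}$ with marginal $k\delta=d_k-3\delta$.

Since $c(F)+c(Q-j)=k$, (4) applies to $(F,Q)$. By the previous step it also applies to $(Q,A)$. Thus $c_j(F)\le c_j(Q)\le c_j(A)$. Summing over $j$,

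$$k-1\le\sum_jc_j(F)\le\sum_jc_j(A)\le\beta g(k)\le\beta(1+4\delta k^2).$$

Let $\delta$ decrease to $\lambda$. ∎

**Theorem 5.2.** *Consider any $\beta$-balanced protocol.*

*a) If its PoS for capacity $k\ge2$ is 1, then $\beta\ge k-1$.*

*b) For any capacity of at least $\lceil3\beta/2\rceil+1$, its PoS is at least $1+1/(98\beta^2)$.*

*Proof.* Part a) is Lemma 5.1 with $\lambda=0$. For b), let $k=\lceil3\beta/2\rceil+1\le7\beta/2$. If the PoS for capacity $k$ were $1+\lambda$ with $\lambda<1/(8k^2)$, the lemma would give $3\beta/2>k-1$, which is false. So the PoS is at least $1+1/(8k^2)\ge1+1/(98\beta^2)$. ∎

With Theorem 4.1, this shows that budget balance and a PoS of 1 are compatible exactly when $k\le2$.

### 5.2 Budget-balanced protocols

**Theorem 5.3.** *Every budget-balanced protocol has PoS at least $7/6$, already for capacity 3.*

*Proof.* Suppose that the PoS is smaller. All solo costs below are 1. Consider any two labels forming a pair of cost $4/3$. In the instance consisting of this pair, riding separately costs $3/2$ times the optimum. So the pair is an RSIE, and each member admits the other. At least one of them pays at most $2/3$.

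Colour each pair of labels according to whether the lower label pays at most $2/3$. By Ramsey's theorem there are arbitrarily large monochromatic sets. Listing one in increasing or decreasing order, we obtain $3n+1$ travellers such that the later member of each pair pays at most $2/3$.

Call the first traveller $u_0$, and cut the rest into consecutive triples $T_1,\dots,T_n$. Within each triple, let the subsets of size 2 and 3 cost $2+\eta$, where $\eta>0$. Some $j_t\in T_t$ pays more than $2/3$ in $T_t$. Let $u_t$ be another member of $T_t$. The only further feasible groups are the pairs $\{u_{t-1},j_t\}$, each of cost $4/3$.

In an RSIE nobody pays more than 1, so no pair inside a triple is used. We show by induction that every pair $\{u_{t-1},j_t\}$ is used. Suppose that it is not. Then $u_{t-1}$ rides alone, since either $t=1$ or $j_{t-1}$ rides outside $T_{t-1}$. Also, $j_t$ rides alone or in $T_t$, and so pays more than $2/3$. She would move to $u_{t-1}$, a contradiction.

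The other $n+1$ travellers ride alone. Any RSIE therefore costs $7n/3+1$, whereas $\mathrm{OPT}\le(2+\eta)n+1$. The resulting lower bound on the PoS tends to $7/6$ as $n\to\infty$ and $\eta\to0$, a contradiction. ∎

### 5.3 Anonymous protocols

**Theorem 5.4.** *Let $\varepsilon\in[0,1]$ and $N=\min\{k,1/\varepsilon\}$. As $N\to\infty$, every anonymous $(1+\varepsilon)$-balanced protocol has PoS at least $\ln N-2\ln\ln N-O(1)$ for capacity $k$.*

*Proof.* Let $m=\lfloor N/\ln N\rfloor$, $n=\lfloor m/\ln N\rfloor$ and $q=1+2/N>1+\varepsilon$. Take $N$ large enough that $n\ge1$ and $m+n\le N/2$.

Place travellers on a grid with $m$ rows and $n$ columns. Add to column $j$ another $j$ travellers, its *residents*, who belong to no row. The feasible groups are the subsets of rows and the subsets of columns. Every non-empty subset of a row costs 1. A subset of column $j$ with $s\ge1$ members costs

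$$g_j(s)=\begin{cases}1&s\le j,\\ (s/j)\,q^{\,j-s}&s\ge j.\end{cases}$$

For $s\le N/2$ we have $(s+1)/s\ge q$. So these costs are monotone, and $g_j(s)/s$ falls by a factor of at least $q$ at each step. Serving each row together and each set of residents together shows that $\mathrm{OPT}\le m+n$.

Inside any feasible group, the cost of a subset depends only on its size. Anonymity therefore forces equal shares, each between the average cost and $1+\varepsilon$ times it. Since $q>1+\varepsilon$, shares within a column strictly decrease with the size of the group.

Hence an RSIE has at most one group inside each column. If it had two, a member of the smaller one (either, if tied) would move to the other and be admitted. In column $j$, this single group contains all $j$ residents.

We show that it is the whole column, by downward induction on $j$. Suppose that a traveller of column $j$ is outside it. Her group lies in a row and, by induction, meets no column beyond $j$. So she pays at least $1/j$. The column's group admits her, and there she would pay at most $(1+\varepsilon)/(qj)<1/j$. This is a contradiction.

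Any RSIE thus costs $\sum_jg_j(j+m)\ge q^{-m}m\sum_{j\le n}1/j$. Its ratio to OPT is at least

$$q^{-m}\frac{m}{m+n}\ln n\ \ge\ \Big(1-\frac2{\ln N}\Big)\Big(1-\frac1{\ln N}\Big)\ln n\ =\ \ln N-2\ln\ln N-O(1).\qquad∎$$

The proportional residual-based protocol and the subgroup-based protocol of Fielbaum et al. (2021) both split costs equally on these instances. Their PoS for RSIE is therefore at least $(1-o(1))\ln k$.

## 6 Synthesis, conclusions and future research

Table 2 collects the results.

| Requirement on an oblivious protocol | Quantity | Lower bound | Upper bound |
|---|---|---|---|
| PoS $=1$, capacity $k\ge2$ | Least $\beta$ | $k-1$ | $k-1$ |
| Budget-balanced, capacity at least 3 | Best PoS | $7/6$ | $\ln4$ |
| The same, with non-negative shares | Best PoS | $7/6$ | $2$ |
| $\beta$-balanced, unbounded capacity | Best PoS | $1+\frac1{98\beta^2}$ | $1+\frac{81}{\beta^2}$ |
| Anonymous, $\beta=1+\varepsilon\le2$, $N=\min\{k,1/\varepsilon\}$ large | Best PoS | $\ln N-2\ln\ln N-O(1)$ | $\ln N+9$ |

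*Table 2: Budget balance against the price of stability for RSIE.*

The imbalance of the externality-based protocol can be bounded, but for $k\ge3$ it cannot be removed while the optimum stays stable. In the worst case it must grow linearly with the capacity. Once any fixed loss of efficiency is accepted, the necessary imbalance is bounded independently of the capacity.

We have not determined the best budget-balanced constant within $[7/6,\ln4]$, nor whether non-negative shares change it. Our lower bounds use abstract monotone costs, and costs that come from road networks might allow better guarantees. Other natural directions are anonymous protocols with $\beta>2$, and protocols that combine the RSIE with the hermetic and unmergeable equilibria of Fielbaum et al. (2021).

## Appendix

### Proof of Theorem 4.3

**The shares.** Every useful group satisfies $0\le\theta(G)<f(G)$. For a pair, this follows from $w_{a'}\le c(G)<w_a+w_{a'}$. For a larger group, it follows from $\rho(G)<1$ and $w(G)>w_a+w_{a'}$. Hence $\delta(G)>0$ and

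$$\theta(G)\le f(G)-\delta(G)<f(G)\le1.$$

In a pair the first inequality is an equality. So in every useful group the lightest member $a$ pays $(f(G)-\delta(G))w_a<w_a$.

In a useful group with at least three members, $a$ and $a'$ together pay between $\rho(G)(w_a+w_{a'})$ and $c(G)$. Each other member $i$ therefore pays between 0 and $\rho(G)w_i$. The protocol is thus budget-balanced and non-negative, and nobody in a useful group pays more than her solo cost.

**Useful groups admit nobody.** Let $H$ be useful, with lightest member $a$, and let $H+i$ be feasible. If $H+i$ is not useful, $a$ pays at least $w_a$ in it and objects.

If $H+i$ is useful, it has at least three members and $a$ is one of its two lightest. We have $f(H+i)\ge f(H)$, because the cost does not fall and the sum of the two smallest solo costs does not rise. We also have $\delta(H+i)<\delta(H)$. So $a$ again pays strictly more.

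**The equilibrium.** For a singleton or a useful pair, let $\chi(G)$ be its largest solo cost. For a larger useful group, let $\chi(G)=c(G)$. In all these cases $c(G)/2\le\chi(G)\le c(G)$.

Consider the matchings that consist of singletons and useful groups and have total $\chi$ at most OPT. Each costs at most $2\,\mathrm{OPT}$. At least one exists: take an optimal matching and split its non-useful groups into singletons.

Among these matchings, first minimise the number of travellers in groups of size at least 3. Then minimise lexicographically the vector of shares, listed from the heaviest traveller to the lightest. Call the result $M$.

Suppose that some $i\in G\in M$ has a profitable move to a group that admits her. She currently pays at most $w_i$, and useful groups admit nobody. So she joins a singleton $\{u\}$. As she pays less than $w_i$ there, the pair $\{u,i\}$ is useful and $i$ is its lighter member.

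Perform the move, and split $G-i$ into singletons if it is not useful. We have $\chi(\{u,i\})=\chi(\{u\})$, and the share of $u$ is unchanged. There are two cases.

- If $|G|\ge3$, the groups replacing $G$ have total $\chi$ at most $c(G-i)\le\chi(G)$. When $G-i$ is split, this holds because $w(G-i)\le c(G-i)$. The number of travellers in groups of size at least 3 falls.
- If $|G|\le2$, the total $\chi$ does not rise and that number is unchanged. Traveller $i$ pays less. Only her former partner can pay more, and only if that partner is lighter than $i$. So the vector of shares decreases lexicographically.

Both cases contradict the choice of $M$. Hence $M$ is an RSIE. ∎

### Proof of Theorem 4.6

Anonymity, non-negativity and the budget condition are immediate. Let $L=1/\varepsilon\ge1$. Put $x(G)=w(G)/c(G)$, with $x(\emptyset)=0$. Monotonicity gives

$$x(G+i)\le x(G)+1.\tag{5}$$

If a non-empty group $H$ of even size admits $i$, then $(1+\varepsilon)x(H)\le x(H+i)$. By (5), this implies $x(H)\le L$.

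Let $\mathcal F$ consist of the groups of odd size with $x\le L+1$ and the non-empty groups of even size with $x\le L+2$. It contains all singletons, and its groups have $r\ge1/(L+2)$. By the preceding observations, if $H\in\mathcal F\cup\{\emptyset\}$ admits $i$, then $H+i\in\mathcal F$.

**The matching.** Fix an optimal matching. For each of its groups $G$, let $G'=G$ if $|G|$ is even. Otherwise obtain $G'$ by removing any one member. If $x(G')\ge L+2$, select $G'$ and call it *frozen*. When $\varepsilon=0$, no group is frozen.

Among the remaining travellers, repeatedly select a group of $\mathcal F$ with the smallest $r$, preferring larger groups in case of ties.

**Stability.** Frozen groups admit nobody, since their size is even and $x>L$. Any admitted move of a traveller $i$ to a group $H$ therefore produces $H+i\in\mathcal F$. A member of a frozen group has $r\le1/(L+2)$, so she cannot gain from such a move.

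Suppose that $i$ belongs to a greedily selected group $G$ and gains. Then $r(H+i)<r(G)$, and $r(H+i)\le r(H)$ if $H\ne\emptyset$. Consider the first moment at which $G$ or $H$ was selected. The group $H+i$ was available then and would have been preferred, a contradiction. So the matching is an RSIE.

**Cost.** The total cost is at most the total of the shares. We bound the shares paid by the members of one optimal group $G$, with $C=c(G)$.

If $G'$ is frozen, its members pay at most $C$ together. A removed member pays at most $(1+\varepsilon)C$, since her singleton was available to the greedy rule. The total is at most $(2+\varepsilon)C$.

If $G'$ is not frozen, then $w(G)/C\le\min\{k,L+3\}$. Consider the step at which some $i\in G$ is matched. Let $R$ be the set of members of $G$ still unmatched just before that step.

If $x(R)\le L+1$, then $R\in\mathcal F$ and $x(R)\ge w(R)/C$. Otherwise, build $R$ one member at a time. By (5), some subset of $R$ has $L<x\le L+1$, and this subset belongs to $\mathcal F$. A singleton, with $x=1$, is available in either case. Hence $i$ pays at most

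$$(1+\varepsilon)\,w_i\,h\big(w(R)/C\big),\qquad\text{where}\quad h(z)=\frac1{\min\{L,\max\{1,z\}\}}.$$

List the members of $G$ in the order in which they are matched. For each $i$, the set $R$ contains $i$ and all later members. Since $h$ is non-increasing, the members of $G$ pay at most

$$(1+\varepsilon)\,C\int_0^{\min\{k,L+3\}}h(z)\,dz\ \le\ (1+\varepsilon)(1+\ln N+3\varepsilon)\,C.$$

In both cases the total is at most $(1+\varepsilon)(4+\ln N)C$. Summing over the optimal groups proves the bound on the PoS. Finally, $\varepsilon\le1/N\le1$ gives $(1+\varepsilon)(4+\ln N)\le\ln N+9$. ∎
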